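\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[colorlinks=false]{hyperref}
\usepackage[margin=2.3cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{5pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
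\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Bb}{\boldsymbol{B}}
\newcommand{\Hb}{\boldsymbol{H}}
\newcommand{\Ib}{\boldsymbol{I}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\Pb}{\boldsymbol{P}}
\newcommand{\Qb}{\boldsymbol{Q}}
\newcommand{\Rb}{\boldsymbol{R}}
\newcommand{\Ub}{\boldsymbol{U}}
\newcommand{\Wb}{\boldsymbol{W}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\hb}{\boldsymbol{h}}
\newcommand{\jb}{\boldsymbol{j}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\pib}{\boldsymbol{\pi}}
\newcommand{\zerob}{\boldsymbol{0}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Fro}{\mathrm{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}

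\title{\bf Tailored networks with one hidden layer can need exponential width to approximate optimal value functions in MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{\textit{Abstract}.} {\bf For scalar systems, the optimal value function and the Q-function of linear MPC are exactly described by small artificial neural networks (ANN) with one hidden layer and quadratic inputs. We show that this topology suffers from the curse of dimensionality, and that polynomial inputs of any fixed degree $d$, other activations, and arbitrarily large weights do not remove it. We consider $n+1$ coupled integrators with bounded inputs and nonnegative states, together with a horizon and a cube of states whose sizes are polynomial in $n$ and $d$. For large $n$, approximating either function on this cube with a root-mean-square error of $1/100$, which is an inverse polynomial relative accuracy, takes at least $2^n$ neurons. Two hidden rectifier layers of polynomial width describe both functions exactly there. For an extended plant, the control law needs $2^n$ neurons even at constant relative accuracy. The proofs rest on a new and nearly sharp bound on the Fourier spectrum of shallow ANN with polynomial inputs.}

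\section{Introduction}

Learning-based predictive control replaces the online optimization in model predictive control (MPC), or a part of it, by a trained function. This function imitates the control law, the optimal value function (OVF), or the Q-function, and it is commonly an artificial neural network (ANN). For linear MPC, the targets have a known form. The control law is piecewise affine (PWA) and the other two are piecewise quadratic (PWQ) \cite{Bemporad2002}. One can therefore try to derive the topology of the ANN from the target, as done for the control law in \cite{Karg2020,SchulzeDarup2020}.

Teichrib and Schulze Darup \cite{Teichrib2021} carried this program over to the value space. They feed products of two states into an ANN with one hidden layer of rectified linear units (ReLU). For scalar systems, two neurons per region then reproduce the OVF, and one further neuron yields the Q-function. Their paper closes with two open directions: an extension to more states, and the observation that the tailored topology also gave the best approximations in an experiment. Both lead to the question whether a single hidden layer with extended inputs remains efficient when the dimension grows. Related work treats liftings of PWQ functions \cite{Fuchs2013}, other topologies for the OVF \cite{Teichrib2022,He2022}, and upper bounds for deep approximations of the control law \cite{Lupu2024,Li2026}. It is also known now that two hidden layers of unrestricted width describe every continuous PWA function \cite{Brunck2026}. These results do not answer the question.

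We show that the answer is negative. For a simple plant with $n+1$ states and a horizon polynomial in $n$, one hidden layer needs exponentially many neurons to approximate the OVF or the Q-function with inverse polynomial relative accuracy. The error is measured in the mean square over a cube. The bound holds for all real weights, for inputs of any prescribed polynomial degree, and for arbitrary locally bounded activations, which may differ between neurons and have several arguments. A second hidden layer, in contrast, gives an exact description of polynomial size on the same cube.

Exponential lower bounds for one hidden layer are known for ANN with affine preactivations. The hard functions in \cite{Eldan2016,Daniely2017,Safran2019} depend on a norm or an inner product, so quadratic inputs make them easy. Moreover, these bounds need either a distribution with unbounded support or a restriction on the weights (see the discussion in \cite{Safran2019}). The oscillating product functions in \cite{Venturi2022} are closest to our test functions, but they are also measured on an unbounded domain. The recent depth hierarchy \cite{Safran2026} concerns ReLU networks without extended inputs. Counting arguments \cite{Maiorov1999} allow arbitrary activations, but they apply to whole smoothness classes and do not provide a hard function with a short description. Finally, the hard Q-functions in \cite{Dong2019} come from nonlinear dynamics. We are not aware of an earlier exponential bound for an explicit target that allows quadratic inputs with unrestricted weights and activations.

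Our starting point is a dimension count from algebraic complexity, namely Kayal's method of shifted partial derivatives \cite{Kayal2012}, which extends \cite{Nisan1997} and was developed further in \cite{Gupta2014}. It was designed for exact identities between polynomials. Our technical contribution is a version that tolerates a mean square error on a cube. Since it bounds the rank of a matrix, the size of the weights plays no role.

Section~\ref{sec:background} introduces the class of ANN and the control problem. Section~\ref{sec:main} contains the spectral bound, the lower bound for MPC, and the construction with two hidden layers. Three examples in Section~\ref{sec:examples} address the sharpness of the spectral bound, a depth separation on the unit cube, and the control law. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Preliminaries and background}
\label{sec:background}

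\subsection{Shallow neural networks with extended inputs}

The tailored ANN in \cite{Teichrib2021} have the form
\begin{equation}
\label{eq:tailored}
\Phi(\xb)=\Wb^{(2)}\max\big\{\zerob,\Wb^{(1)}\hb(\xb)+\ab^{(1)}\big\}+a^{(2)},
\end{equation}
where $\hb(\xb)$ lists the monomials of degree one and two. We study a larger class. For positive integers $w$, $r$, and $d$, let $\Nc(w,r,d)$ consist of all functions
\begin{equation}
\label{eq:class}
\Phi(\xb)=\sum_{i=1}^{w}\sigma_i\big(\pb_i(\xb)\big),
\end{equation}
where each $\pb_i$ is a vector of $r$ real polynomials of total degree at most $d$ and each $\sigma_i:\R^r\to\C$ is Borel measurable and bounded on bounded sets. We call $w$ the width and $r$ the number of channels. Output weights and the output bias are absorbed in the $\sigma_i$. Complex values are admitted for use in the proofs.

An ANN \eqref{eq:tailored} with $w$ neurons belongs to $\Nc(w,1,2)$. So does a radial basis function network with $w$ centers and an individual metric for each center. Gated units require $r=2$, and max-out units with $r$ channels are covered as well. In fact, $\sigma_i$ may be a deep network of any size with $r$ inputs. The class is preserved by affine substitutions and, in particular, by fixing some of the variables.

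\subsection{Model predictive control and the functions to be learned}

For the stage cost $\ell(\xb,\ub):=\xb^\top\Qb\xb+\ub^\top\Rb\ub$ and the horizon $N$, the OVF is
\begin{equation}
\label{eq:OCP}
V_N(\xb):=\min\ \xb(N)^\top\Pb\,\xb(N)+\sum_{t=0}^{N-1}\ell\big(\xb(t),\ub(t)\big).
\end{equation}
The minimum runs over all trajectories with $\xb(0)=\xb$ and $\xb(N)\in\Tc$ that satisfy $\xb(t+1)=\Ab\xb(t)+\Bb\ub(t)$ and $(\xb(t),\ub(t))\in\Xc\times\Uc$ for $0\le t<N$. The sets $\Xc$, $\Uc$, and $\Tc$ are polyhedra, $\Pb$ and $\Qb$ are positive semidefinite, and $\Rb$ is positive definite. The control law $\pib(\xb)$ is the first optimal input, and the Q-function is
\begin{equation}
\label{eq:Q}
Q_N(\xb,\ub):=\ell(\xb,\ub)+V_{N-1}(\Ab\xb+\Bb\ub).
\end{equation}
An ANN for $Q_N$ uses polynomials in $\xb$ and $\ub$.

\subsection{Approximation error and further notation}

For a box $\Cc$, we write $\langle f,g\rangle_\Cc$ for the mean of $f\overline{g}$ over $\Cc$ and $\|f\|_\Cc:=\langle f,f\rangle_\Cc^{1/2}$. Thus, $\|\Phi-V_N\|_\Cc$ is the root-mean-square error (RMSE) for uniformly sampled states. Lower bounds on the RMSE also apply to the maximal error. All boxes are parallel to the axes, and we omit the index when the box is clear.

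We abbreviate $t_+:=\max\{0,t\}$ and $E(t):=\exp(2\pi\ii t)$. The fractional part of $t$ is $\{t\}$, and $\sat$ is the componentwise projection onto $[-1,1]$. The Fourier transform is $\hat f(\xib):=\int f(\xb)E(-\xib^\top\xb)\dd\xb$. We put $D:=(2\pi\ii)^{-1}\partial$, so that $D$ acts on $t\mapsto E(\xi t)$ as multiplication by $\xi$. Finally, every square matrix satisfies
\begin{equation}
\label{eq:rank}
\sum_i|M_{ii}|\le\sqrt{\rank\Mb}\ \|\Mb\|_\Fro
\end{equation}
with the Frobenius norm $\|\cdot\|_\Fro$, because the left-hand side is at most the sum of the singular values.

\section{Limits of tailored neural networks with one hidden layer}
\label{sec:main}

\subsection{Problem specification}

The constructions in \cite[Cors.~3 and 7]{Teichrib2021} are exact and small. To be useful in higher dimensions, a topology should at least be approximately correct and of moderate size. We call a width \emph{polynomial} if it is polynomially bounded in the numbers of states, inputs, and constraints, the horizon, the magnitudes of the integer problem data and of the sampled states, and the inverse of the tolerated RMSE.

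\begin{prob}
\label{prob:V}
Decide whether there are $r$ and $d$ such that every OVF with integer data can be approximated on every cube of feasible states by ANN from $\Nc(w,r,d)$ of polynomial width.
\end{prob}

\begin{prob}
\label{prob:Q}
Decide the same question for the Q-function on boxes of feasible states and inputs.
\end{prob}

We answer both questions in the negative. We first show that a narrow ANN \eqref{eq:class} is almost orthogonal to periodic functions whose spectrum is spread over many frequencies. We then find such an oscillation in an OVF.

\subsection{A spectral bound for arbitrary weights and activations}

Throughout this subsection, $\xb\in\R^n$. For integers $s\ge10$ and $F,d\ge1$, we define
\begin{equation}
\label{eq:parameters}
\Fc:=\{-F,\dots,F\},\qquad k:=4sF+1,\qquad L:=s^2dk,\qquad a:=2skL^2,\qquad \Gamma_r:=\binom{nk+r}{r}.
\end{equation}
The following lemma provides tools in one variable. Roughly speaking, the differential operator $\lambda(D-\nu)$ selects the frequency $\nu\in\Fc$, and the $\varphi_j$ are smooth test functions matched to the polynomials $P_j$.

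\begin{lem}
\label{lem:tools}
There are real polynomials $P_0,\dots,P_{L-1}$ of degree less than $L$, real functions $\varphi_0,\dots,\varphi_{L-1}\in C^{k-1}(\R)$ with compact support in $(-a,a)$, and an even real polynomial $\lambda$ of degree $k-1$ with the following properties.
\begin{enumerate}
\item[(i)] The matrices $\Hb(\eta)$ with the entries $H_{jj'}(\eta):=\int P_j(t)\varphi_{j'}(t)E(\eta t)\dd t$ satisfy
\[
\sum_{\nu,\nu'\in\Fc}\lambda(\xi-\nu)^2\,\|\Hb(\xi-\nu')\|_\Fro^2\le Le^{3/s}\qquad\text{for all }\xi\in\R.
\]
\item[(ii)] The real function $\kappa:=L^{-1}\lambda(D)\sum_jP_j\varphi_j$ satisfies $\int\kappa=1$ and $|\hat\kappa(\eta)|^2\le e^{1/s}\min\{1,(s\eta)^{-2}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $I:=[-a/2,a/2]$ and equip the complex polynomials of degree less than $L$ with the norm of $L^2(I)$. Let $P_j$ be the orthonormal Legendre polynomials of this space. On $[-1,1]$, the derivative of the $j$-th orthonormal Legendre polynomial has the squared norm $j(j+1)(2j+1)/2$, and these numbers add up to $L^2(L^2-1)/4$ for $j<L$. Hence, the operator norm $\alpha$ of $\partial$ on our space satisfies $\alpha\le L^2/a\le1/(sk)$. The translation by $\tau$ equals $\exp(\tau\partial)$ and thus has norm at most $e^{|\tau|\alpha}$. Now consider
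\[
J_\eta:=\int_{-1/2}^{1/2}E(\eta\tau)\exp(\tau\partial)\dd\tau .
\]
We have $\|J_\eta\|\le e^{\alpha/2}$. Moreover, $(2\pi\ii\eta+\partial)J_\eta$ is the difference of the values of the integrand at $\tau=\pm1/2$, which gives $(2\pi|\eta|-\alpha)\|J_\eta\|\le2e^{\alpha/2}$. Since $2\pi|\eta|-\alpha\ge6|\eta|$ for $|\eta|\ge1/3$, we obtain
\[
\|J_\eta\|\le e^{\alpha/2}\beta(\eta)\qquad\text{with}\qquad\beta(\eta):=\min\{1,(3|\eta|)^{-1}\}.
\]
Let $\varphi_j$ result from convolving $P_j1_I$ with $k$ copies of $1_{[-1/2,1/2]}$. This function is of class $C^{k-1}$, and its support lies in $(-a,a)$ because $k<a$. By construction,
\[
H_{jj'}(\eta)=\int_IE(\eta t)\,(J_\eta^kP_j)(t)\,P_{j'}(t)\dd t .
\]
The operator $J_0$ preserves leading terms, so $H_{jj}(0)=1$. Bessel's inequality, applied for each $j$, yields
\begin{equation}
\label{eq:H}
\|\Hb(\eta)\|_\Fro^2\le Le^{1/s}\beta(\eta)^{2k}.
\end{equation}

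Next, let $T_k$ be the Chebyshev polynomial and put $\lambda(\eta):=T_k(s\eta/k)/(s\eta)$. As $k\equiv1\pmod 4$, we have $T_k(\sin\theta)=\sin(k\theta)$. Hence, $\lambda$ is an even polynomial of degree $k-1$ with $\lambda(0)=1$. We further have $|T_k(z)|\le\min\{1,k|z|\}$ for $|z|\le1$ and $|T_k(z)|\le(2|z|)^k$ for $|z|\ge1$. Together with $k\ge4s$, this shows
\begin{equation}
\label{eq:lambda}
|\lambda(\eta)|\le\min\Big\{1,\frac1{s|\eta|}\Big\}\quad\text{if }|\eta|\le\frac ks,\qquad\qquad
|\lambda(\eta)|\le\frac{(|\eta|/2)^k}{s|\eta|}\quad\text{if }|\eta|>\frac ks .
\end{equation}

For (i), let $\eta^\ast:=|\xi|+F$ and assume first that $\eta^\ast\le k/s$. Apart from one nearest integer, the distances from $\xi$ to the integers on either side are at least $1/2,3/2,\dots$. Therefore,
\[
\sum_{\nu\in\Fc}\lambda(\xi-\nu)^2\le1+\frac{\pi^2}{s^2}\le e^{1/s}\qquad\text{and}\qquad
\sum_{\nu'\in\Fc}\beta(\xi-\nu')^{2k}\le1+3\Big(\frac49\Big)^k\le e^{1/s},
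\]
and (i) follows from \eqref{eq:H}. If instead $\eta^\ast>k/s>4F$, all distances $|\xi-\nu|$ with $\nu\in\Fc$ lie in $[\eta^\ast/2,\eta^\ast]$. Then $|\lambda(\xi-\nu)|\le(\eta^\ast/2)^k$ and $\beta(\xi-\nu')\le2/(3\eta^\ast)$. The sum in (i) is thus at most $Le^{1/s}(2F+1)^29^{-k}\le Le^{1/s}$.

For (ii), we note that $\hat\kappa(\eta)=\lambda(\eta)\tr\Hb(-\eta)/L$. This gives $\hat\kappa(0)=1$ and, by \eqref{eq:H}, $|\hat\kappa(\eta)|^2\le e^{1/s}\lambda(\eta)^2\beta(\eta)^{2k}$. In both cases of \eqref{eq:lambda}, we have $|\lambda(\eta)|\beta(\eta)^k\le\min\{1,(s|\eta|)^{-1}\}$.
\end{proof}

We can now state the central estimate. Up to the factor $e^{5n/s}\Gamma_r$ and a boundary term, it says that $w$ neurons correlate with a trigonometric polynomial no better than $w$ single harmonics can.

\begin{thm}
\label{thm:spectral}
Consider the parameters \eqref{eq:parameters} and a cube $\Cc\subset\R^n$ with integer side length $b$. Then, every $\Phi\in\Nc(w,r,d)$ and every $G(\xb)=\sum_{\nub\in\Fc^n}G_{\nub}E(\nub^\top\xb)$ satisfy
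\begin{equation}
\label{eq:spectral}
|\langle\Phi,G\rangle_\Cc|\le\bigg(\sqrt{e^{5n/s}\,w\,\Gamma_r}\ \max_{\nub}|G_{\nub}|+6\sqrt{\frac{na}{b}}\ \|G\|_\Cc\bigg)\|\Phi\|_\Cc .
\end{equation}
\end{thm}

\begin{proof}
After a translation, $\Cc=[0,b]^n$. We may assume $b\ge6na$, since \eqref{eq:spectral} otherwise follows from the Cauchy--Schwarz inequality. We may also assume that all $\sigma_i$ are polynomials, of unrestricted degree. Indeed, the image of the uniform distribution under $\pb_i$ has compact support, polynomials are dense in the associated $L^2$ space, and both sides of \eqref{eq:spectral} are continuous in $\Phi$.

For $\jb\in\{0,\dots,L-1\}^n$ and $\nub\in\Fc^n$, we form the products
\[
P_{\jb}(\xb):=\prod_iP_{j_i}(x_i),\qquad\varphi_{\jb}(\xb):=\prod_i\varphi_{j_i}(x_i),\qquad\lambda_{\nub}(D):=\prod_i\lambda(D_i-\nu_i),
\]
where $D_i$ acts on $x_i$. Let $\Yc:=[a,b-a]^n$. The sets $\Yc+\operatorname{supp}\varphi_{\jb}$ are compact subsets of the interior of $\Cc$. Multiplying $\Phi$ by a smooth cutoff, we thus find $f\in C_c^\infty(\R^n)$ that equals $\Phi$ near these sets and satisfies $\int|f|^2\le b^n\|\Phi\|^2$. For $\yb\in\R^n$, we define the square matrix $\Mb(\yb)$ by
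\begin{equation}
\label{eq:M}
M_{(\jb,\nub),(\jb',\nub')}(\yb):=\int P_{\jb}(\xb)\,\big(\lambda_{\nub}(D)f\big)(\yb+\xb)\ \varphi_{\jb'}(\xb)\,E\big(-\nub'^\top(\yb+\xb)\big)\dd\xb .
\end{equation}
We estimate the three quantities in \eqref{eq:rank} and then treat the boundary.

\emph{Step 1: Rank.} Fix $\yb\in\Yc$. The row $(\jb,\nub)$ of $\Mb(\yb)$ is the image of the function
\begin{equation}
\label{eq:row}
\xb\mapsto P_{\jb}(\xb)\,\big(\lambda_{\nub}(D)\Phi\big)(\yb+\xb)
\end{equation}
under a linear map that does not depend on the row. The operator $\lambda_{\nub}(D)$ has order at most $nk$. By the chain rule, each derivative of $\sigma_i\circ\pb_i$ of order at most $nk$ is a sum of terms $q\cdot(\partial^{\delta}\sigma_i)\circ\pb_i$. Here, $\delta$ is one of the $\Gamma_r$ multi-indices with $r$ entries and $|\delta|\le nk$, and $q$ is a polynomial of total degree at most $ndk$. Consequently, all functions \eqref{eq:row} lie in the span of the functions
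\[
x_1^{m_1}\cdots x_n^{m_n}\,(\partial^\delta\sigma_i)\big(\pb_i(\yb+\xb)\big)\qquad\text{with}\qquad\sum_{l=1}^n(m_l-L+1)_+\le ndk .
\]
For every $z\in(0,1)$, the number of admissible exponents $(m_1,\dots,m_n)$ is at most
\[
z^{-ndk}\Big(\sum_{m\ge0}z^{(m-L+1)_+}\Big)^n=\Big(z^{-dk}\Big(L+\frac z{1-z}\Big)\Big)^n .
\]
For $z:=sdk/(sdk+1)$, we have $z^{-dk}\le e^{1/s}$ and $z/(1-z)=L/s$. Hence,
\begin{equation}
\label{eq:step1}
\rank\Mb(\yb)\le w\,\Gamma_r\,L^ne^{2n/s}\qquad\text{for all }\yb\in\Yc .
\end{equation}

\emph{Step 2: Frobenius norm.} By Fourier inversion, the entry \eqref{eq:M} equals
\[
E(-\nub'^\top\yb)\int\hat f(\xib)\,E(\xib^\top\yb)\prod_{i=1}^n\lambda(\xi_i-\nu_i)\,H_{j_ij_i'}(\xi_i-\nu_i')\dd\xib .
\]
We apply Plancherel's theorem in $\yb$ and sum over all entries. The sum under the integral factorizes over the coordinates, so Lemma~\ref{lem:tools}(i) gives
\begin{equation}
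\label{eq:step2}
\int_{\R^n}\|\Mb(\yb)\|_\Fro^2\dd\yb\le L^ne^{3n/s}\,b^n\|\Phi\|^2 .
\end{equation}

\emph{Step 3: Diagonal.} Let $f_{\nub}(\xb):=f(\xb)E(-\nub^\top\xb)$, so that $E(-\nub^\top\xb)\,\lambda_{\nub}(D)f=\lambda_{\zerob}(D)f_{\nub}$. Since $\lambda$ is even, integration by parts yields
\[
\sum_{\jb}M_{(\jb,\nub),(\jb,\nub)}(\yb)=L^n\int f_{\nub}(\yb+\xb)\prod_i\kappa(x_i)\dd\xb .
\]
We introduce the window $\omega:=\kappa*1_{[a,b-a]}$ and put $\Omega(\xb):=\prod_i\omega(x_i)$. Integrating the last identity over $\yb\in\Yc$ gives $L^nb^nc_{\nub}$, where $c_{\nub}$ is the mean of $\Phi(\xb)\Omega(\xb)E(-\nub^\top\xb)$ over $\Cc$. Now \eqref{eq:rank}, \eqref{eq:step1}, \eqref{eq:step2}, and the Cauchy--Schwarz inequality on $\Yc$ imply
\[
\sum_{\nub\in\Fc^n}|c_{\nub}|\le\frac1{L^nb^n}\int_\Yc\sqrt{\rank\Mb(\yb)}\ \|\Mb(\yb)\|_\Fro\dd\yb\le\sqrt{e^{5n/s}\,w\,\Gamma_r}\ \|\Phi\| .
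\]
Since $\langle\Phi,\Omega G\rangle=\sum_{\nub}c_{\nub}\overline{G_{\nub}}$, this accounts for the first term in \eqref{eq:spectral}.

\emph{Step 4: Boundary.} It remains to prove $\|(1-\Omega)G\|\le6\sqrt{na/b}\,\|G\|$. Because $\int\kappa=1$, we have $\omega=1$ on $[2a,b-2a]$. On $[0,2a]$, we have $\omega=\kappa*1_{[a,3a]}$ and $\omega'(t)=\kappa(t-a)$. Lemma~\ref{lem:tools}(ii) and Plancherel's theorem thus give
\[
\int_0^{2a}\omega^2\le2ae^{1/s}\qquad\text{and}\qquad\int_0^{2a}(\omega')^2\le\frac{4e^{1/s}}s .
\]
The maximum of $\omega^2$ on an interval of length one is at most the integral of $\omega^2+2|\omega\omega'|\le2\omega^2+(\omega')^2$ over that interval. Hence, the maxima on the $2a$ unit intervals of $[0,2a]$ add up to at most $5a$. The same holds for $[b-2a,b]$. Let $\mathcal{O}:=\Cc\setminus[2a,b-2a]^n$. Since the integral of $|G|^2$ over each unit cube equals $\|G\|^2$, and since $6na\le b$, we find
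\[
\|1_{\mathcal O}\Omega G\|^2\le\Big(\Big(1+\frac{6a}b\Big)^n-\Big(1-\frac{4a}b\Big)^n\Big)\|G\|^2\le\frac{16na}b\|G\|^2
\qquad\text{and}\qquad
\|1_{\mathcal O}G\|^2\le\frac{4na}b\|G\|^2 .
\]
As $\Omega=1$ on $\Cc\setminus\mathcal O$, the triangle inequality completes the proof.
\end{proof}

The oscillation that we will meet in the OVF is generated by the continuous periodic function
\[
\psi(t):=\tfrac12\{t\}(1-\{t\}).
\]
Given an integer $K\ge1$, we specialize \eqref{eq:parameters} and fix the side length by
\begin{equation}
\label{eq:choice}
s:=10,\qquad F:=\lceil30K\sqrt n\,\rceil,\qquad b:=600^2\,na .
\end{equation}
Then $b$ is even, $k=O(K\sqrt n)$, and $b=O(d^2K^3n^{5/2})$ with absolute constants. Note that $k$, and hence $\Gamma_r$, does not depend on $d$.

\begin{cor}
\label{cor:chirp}
Consider \eqref{eq:choice}, a cube $\Cc\subset\R^n$ with side length $b$, and
\[
\chi(\xb):=E\Big(q(\xb)+\gamma\sum_{i=1}^n\psi(x_i+o_i)\Big),
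\]
where $q$ is a real polynomial of degree at most $d$, $0<\gamma\le K$, and $o_1,\dots,o_n\in\R$. Then, every $\Psi\in\Nc(w,r,d)$ satisfies
\[
|\langle\Psi,\chi\rangle_\Cc|\le\Big(\frac1{50}+\sqrt{w\,\Gamma_{r+1}\,(9/\gamma)^n}\Big)\|\Psi\|_\Cc .
\]
\end{cor}

\begin{proof}
After a translation, $o_i=0$. Let $g:=E(\gamma\psi)$ and $\tilde G(\xb):=\prod_ig(x_i)$. The function $\Phi:=\Psi E(-q)$ belongs to $\Nc(w,r+1,d)$, and we have $\|\Phi\|=\|\Psi\|$ and $\langle\Psi,\chi\rangle=\langle\Phi,\tilde G\rangle$.

After completing the square, each Fourier coefficient $g_\nu$ of $g$ has the modulus of an integral of $\exp(-\ii\pi\gamma t^2)$ over an interval. The part with $|t|\le\tau$ contributes at most $2\tau$. Integration by parts bounds each of the two other parts by $1/(\pi\gamma\tau)$. The choice $\tau=(\pi\gamma)^{-1/2}$ leads to $|g_\nu|^2\le16/(\pi\gamma)$. Furthermore, Parseval's identity for $g'$ gives $\sum_\nu\nu^2|g_\nu|^2=\gamma^2\int_0^1(\psi')^2=\gamma^2/12$.

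Let $G$ be the part of the Fourier series of $\tilde G$ with frequencies in $\Fc^n$. Since $\sum_\nu|g_\nu|^2=1$, we obtain
\[
\|G\|\le1,\qquad\|\tilde G-G\|^2\le\frac{n\gamma^2}{12F^2}\le10^{-4},\qquad\max_{\nub}|G_{\nub}|^2\le\Big(\frac{16}{\pi\gamma}\Big)^n .
\]
The claim follows from Theorem~\ref{thm:spectral}, because $6\sqrt{na/b}=1/100$ and $16e^{1/2}/\pi<9$.
\end{proof}

\subsection{A plant with an explicit optimal value function}

From now on, the state is $\xb=(x_0,x_1,\dots,x_n)^\top$ with $n\ge3$, and the input has the same dimension. We consider the dynamics
\begin{equation}
\label{eq:plant}
x_0(t+1)=x_0(t)+K\sum_{i=1}^nx_i(t)+u_0(t),\qquad x_i(t+1)=x_i(t)+u_i(t)\quad(i=1,\dots,n)
\end{equation}
with the constraints and weights
\begin{equation}
\label{eq:data}
\Xc=\Tc=[0,\infty)^{n+1},\qquad\Uc=[-1,1]^{n+1},\qquad\Qb=\Ib,\qquad\Rb=\Pb=2\Ib .
\end{equation}
One may think of $n$ queues whose contents cause a common backlog $x_0$. The total amount that has to be removed from $x_0$, if the queues are emptied at full speed, is
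\begin{equation}
\label{eq:Y}
Y(\xb):=x_0+K\sum_{i=1}^n\sum_{t=0}^\infty(x_i-t)_+=x_0+K\sum_{i=1}^n\Big(\frac{x_i^2+x_i}2+\psi(x_i)\Big).
\end{equation}
The second equality holds on $\Xc$ by summing an arithmetic progression. We refer to $x_0$ and the functions $(x_i-t)_+$ with $1\le i\le n$ and $t\in\{0,\dots,2b\}$ as \emph{hinges}. Using the Bernoulli polynomial $B_3(y)=y^3-\frac32y^2+\frac12y$, we further define the periodic function $\rho(y):=-B_3(\{y\})/3$.

\begin{lem}
\label{lem:OVF}
Let $x_0\ge3b$, let $0\le x_i\le2b$ for $i=1,\dots,n$, and let $N\ge Y(\xb)$. Then, the optimal trajectory for \eqref{eq:plant}--\eqref{eq:data} is generated by $u_0=-\min\{1,x_0/2\}$ and $u_i=-\min\{1,x_i\}$. Moreover,
\begin{equation}
\label{eq:V}
V_N(\xb)=S_2(\xb)+\sum_{t=2b+2}^{\infty}\big(Y(\xb)-t\big)_+^2=S_3(\xb)+\rho\big(Y(\xb)\big),
\end{equation}
where $S_2\ge0$ and $S_3$ are polynomials in the hinges, of degrees at most two and three, that do not depend on $N$.
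\end{lem}

\begin{proof}
The proposed feedback yields $x_i(t)=(x_i-t)_+$ for $i\ge1$. For $t\le2b$, we have $x_0(t)\ge b>2$ and thus $u_0(t)=-1$. At time $2b$, the queues are empty and $x_0(2b)=Y-2b$. Afterwards, $x_0$ decreases by one per step until the time $t^\ast:=\lceil Y\rceil-2$, where $2b<t^\ast\le N$ and $x_0(t^\ast)=Y-t^\ast\in(1,2]$. From then on, $x_0$ is halved in each step. This trajectory is feasible.

By the Karush--Kuhn--Tucker conditions, it is optimal if there are costates $\mub(1),\dots,\mub(N)$ with
\[
\ub(t)=-\sat\big(\mub(t+1)/4\big)\quad(0\le t<N),\qquad\mub(N)=4\xb(N),
\]
and
\begin{equation}
\label{eq:costate}
\mub(t)\le2\xb(t)+\Ab^\top\mub(t+1)\qquad(1\le t<N),
\end{equation}
where equality is required in the components in which $\xb(t)$ is positive. Here, $(\Ab^\top\mub)_0=\mu_0$ and $(\Ab^\top\mub)_i=\mu_i+K\mu_0$. We set $\mu_0(t):=4x_0(t)$ for $t\ge t^\ast$ and define the earlier values by equality in \eqref{eq:costate}. Then $\mu_0(t)\ge4$ for $t\le t^\ast$, and all conditions on the component $0$ hold. For $i\ge1$, let $t_i:=\lceil x_i\rceil<t^\ast$. We set $\mu_i(t):=-4u_i(t-1)\in[0,4]$ for $t\ge\max\{t_i,1\}$ and again define the earlier values by equality. For $1\le t<t_i$, this gives $\mu_i(t)\ge K\mu_0(t+1)\ge4$, in agreement with $u_i(t-1)=-1$. For $t\ge t_i$, we have $x_i(t)=0$. Then \eqref{eq:costate} holds, because $\mu_i(t)\le4\le K\mu_0(t+1)$ for $t=t_i$ and $\mu_i(t)=0$ for $t>t_i$. This proves optimality.

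Let $c(z)$ be the remaining cost along such a trajectory when the queues are empty and the backlog is $z$. For $z\le2$, we have $c(z)=2z^2$ regardless of the remaining horizon. For $z>2$, we have $c(z)=z^2+2+c(z-1)$. Hence, $c(z)=2z^2+\sum_{t\ge2}(z-t)_+^2$. The first formula in \eqref{eq:V} follows with
\[
S_2(\xb):=2\big(Y(\xb)-2b\big)^2+\sum_{t=0}^{2b-1}\ell\big(\xb(t),\ub(t)\big),
\]
since $Y$ and the states and inputs in this sum are affine in the hinges. Finally, $B_3(y+1)-B_3(y)=3y^2$ shows that the sum in \eqref{eq:V} equals $B_3(Y-2b-1)/3+\rho(Y)$.
\end{proof}

We sample the states from the cube
\begin{equation}
\label{eq:box}
\Bc:=[3b,4b]\times[1,b+1]^n\qquad\text{and assume}\qquad N\ge Knb^2 .
\end{equation}
Every $\xb\in\Bc$, and every successor $\Ab\xb+\ub$ with $\ub\in\Uc$, has a backlog of at least $3b$ and queues in $[0,b+2]$. At all these states, $Y\le4b+1+Kn(b^2+7b+8)/2\le Knb^2-10$, since $b\ge20$. Lemma~\ref{lem:OVF} thus applies to them for both horizons $N$ and $N-1$.

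\subsection{Negative solution to Problems 1 and 2}

The term $S_3$ in \eqref{eq:V} is large, but it is a sum of functions of few variables. The term $\rho(Y)$ is small, but it couples all variables. The following theorem shows that a narrow hidden layer cannot capture it.

\begin{thm}
\label{thm:main}
Let $n\ge3$, $d\ge2$, and $K\ge1$ be integers, and consider the problem \eqref{eq:plant}--\eqref{eq:data} with \eqref{eq:choice} and \eqref{eq:box}. If a real-valued $\Phi\in\Nc(w,r,d)$ satisfies
\[
\|\Phi-V_N\|_\Bc\le\frac1{100}\qquad\text{or, as a function of $(\xb,\ub)$,}\qquad\|\Phi-Q_N\|_{\Bc\times\Uc}\le\frac1{100},
\]
then
\begin{equation}
\label{eq:width}
w+n^3\ge\frac{(K/9)^n}{2500\,\Gamma_{r+3}} .
\end{equation}
\end{thm}

\begin{proof}
We start with $V_N$ and put $\Psi:=\Phi-S_3$, so that $\|\Psi-\rho(Y)\|\le1/100$. Fix $x_0$. Then $S_3$ is a sum of $\binom n3\le n^3$ continuous functions, each depending on three of the variables $x_1,\dots,x_n$. As a function of these $n$ variables, $\Psi$ therefore belongs to $\Nc(w+n^3,r+2,d)$. By \eqref{eq:Y}, the function $E(Y)$ has the form required in Corollary~\ref{cor:chirp} with $\gamma=K$. We apply the corollary, average over $x_0$, use the Cauchy--Schwarz inequality, and take imaginary parts. This gives
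\[
|\langle\Psi,\sin(2\pi Y)\rangle_\Bc|\le\theta\,\|\Psi\|_\Bc\qquad\text{with}\qquad\theta:=\frac1{50}+\sqrt{(w+n^3)\,\Gamma_{r+3}\,(9/K)^n}.
\]
On the other hand, $Y-x_0$ does not depend on $x_0$, and $x_0$ ranges over an interval of integer length. Hence, $\{Y\}$ is uniformly distributed. From $\int_0^1B_3^2=1/840$ and $\int_0^1B_3(y)\sin(2\pi y)\dd y=3/(4\pi^3)$, we infer
\[
\|\rho(Y)\|<0.0116,\qquad|\langle\rho(Y),\sin(2\pi Y)\rangle|=\frac1{4\pi^3}>0.00806,\qquad\|\sin(2\pi Y)\|=\frac1{\sqrt2}.
\]
In particular, $\|\Psi\|<0.0216$. Combining these relations yields $0.00806<0.01/\sqrt2+0.0216\,\theta$. Thus $\theta>1/25$, which implies \eqref{eq:width}.

For $Q_N$, we put $\Psi:=\Phi-\ell(\xb,\ub)-S_3(\Ab\xb+\ub)$ and fix both $x_0$ and $\ub$. Every hinge of the successor is a sum of univariate functions of $x_1,\dots,x_n$. The subtracted terms are thus again a sum of $\binom n3$ functions of three variables. Moreover, $Y(\Ab\xb+\ub)$ is the sum of $x_0$, a quadratic polynomial that does not involve $x_0$, and $K\sum_i\psi(x_i+u_i)$. Hence, Corollary~\ref{cor:chirp} applies with $o_i=u_i$. After averaging over $x_0$ and $\ub$, the argument continues as above.
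\end{proof}

\begin{cor}
\label{cor:exponential}
In the setting of Theorem~\ref{thm:main}, the following bounds hold for all sufficiently large $n$, uniformly in $d$.
\begin{enumerate}
\item[(i)] If $K=40$ and $r=o(n/\log n)$, then $w\ge2^n$.
\item[(ii)] If $K=n$ and $r\le n/2$, then $w\ge n^{n/5}$.
\end{enumerate}
In particular, the answer to Problems~\ref{prob:V} and~\ref{prob:Q} is negative.
\end{cor}

\begin{proof}
In case (i), $\Gamma_{r+3}\le(nk+1)^{r+3}=e^{o(n)}$. In case (ii), $k=O(n^{3/2})$ and $\Gamma_{r+3}\le(e(2k+1))^{n/2+3}\le n^{3n/4+o(n)}$, whereas $(K/9)^n=n^{n-o(n)}$. For the last statement, we use (i) with fixed $r$, fixed $d\ge2$, and $N=40nb^2$. Then the data are integers of magnitude at most $40$, $b=O(n^{5/2})$, and $N=O(n^6)$.
\end{proof}

Since $b$ is polynomial in $d$, the instance remains of polynomial size even if $d$ grows polynomially with $n$. Some dependence on $d$ is unavoidable, as polynomials of high degree approximate every continuous function on a cube. Some restriction on the network inputs is necessary, too. By Kolmogorov's superposition theorem \cite{Kolmogorov1957}, $2n+1$ fixed continuous inputs and as many neurons with suitable activations describe every continuous function on an $n$-dimensional cube.

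\subsection{Exact description with two hidden layers}

The obstruction in Theorem~\ref{thm:main} is caused by the depth. With one more layer, the inputs and activations proposed in \cite{Teichrib2021} suffice for our plant.

\begin{thm}
\label{thm:two}
In the setting of Theorem~\ref{thm:main}, $V_N$ on $\Bc$ and $Q_N$ on $\Bc\times\Uc$ are exactly described by ReLU networks with quadratic inputs and two hidden layers of widths $O(n^2b^2)$ and $O(Knb^2)$.
\end{thm}

\begin{proof}
Let $\xb\in\Xc$, $p:=x_i-t$, and $p':=x_j-t'$ with $i,j\in\{0,\dots,n\}$. Distinguishing signs and using $x_i,x_j\ge0$ gives
\[
2p_+p'_+=(-pp')_++p_+p'+pp'_+,\qquad p_+p'=(px_j)_+-t'p_+,\qquad pp'_+=(p'x_i)_+-tp'_+ .
\]
Each product of two hinges is thus a linear combination of five ReLU with preactivations of degree at most two. Consequently, $S_2$, $Y$, and $Y^2$ are affine in the outputs of one hidden layer of width $O(n^2b^2)$. Since $S_2\ge0$ and $0\le Y\le Knb^2$ at the states in question, we can rewrite \eqref{eq:V} as
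\[
V_N=(S_2)_++\sum_{t=2b+2}^{Knb^2}\Big((Y^2-tY)_+-t\,(Y-t)_+\Big),
\]
which specifies the second layer. The same formula holds for $V_{N-1}$ at the successors. For $Q_N$, we follow \cite[Thm.~4 and Lem.~5]{Teichrib2021}: substituting $\Ab\xb+\ub$ keeps the preactivations quadratic, and one more neuron per layer transmits $\ell(\xb,\ub)\ge0$.
\end{proof}

\section{Examples}
\label{sec:examples}

We complement the results with three analytical examples. The first two concern the spectral bound itself. The third one returns to MPC and leads to an error that is a constant fraction of the range of the target.

\subsection{Sharpness of the spectral bound}

Let $n\ge10$ and $G(\xb):=\prod_{i=1}^n\sqrt2\cos(2\pi x_i)$. This function has norm one and $2^n$ Fourier coefficients equal to $2^{-n/2}$. Pairing opposite frequencies shows that it is exactly described by $2^{n-1}$ cosine neurons with affine preactivations.

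Instead of \eqref{eq:choice}, we use $s=n$, $F=1$, and $b=576\,na$ here, which is still polynomial in $n$ and $d$. If $\Phi\in\Nc(w,1,d)$ satisfies $\|\Phi-G\|\le1/2$, then $\|\Phi\|>0$ and $|\langle\Phi,G\rangle|\ge\frac{\sqrt3}2\|\Phi\|$. The boundary term in \eqref{eq:spectral} equals $1/4$, and $\Gamma_1=4n^2+n+1$. Theorem~\ref{thm:spectral} therefore gives
\[
w\ge\frac{0.36\cdot2^n}{e^5(4n^2+n+1)}\ge\frac{2^n}{2000\,n^2}.
\]
Thus, the resulting bound on the width is tight up to a factor $O(n^2)$. For this target, polynomial inputs and freely chosen activations together save at most this factor.

\subsection{Depth separation on the unit cube}

Let $d\ge1$ and $K=40$, take $b$ from \eqref{eq:choice}, and consider
\[
f(\xb):=\cos\Big(80\pi\sum_{i=1}^n\psi(bx_i)\Big)\qquad\text{on }[0,1]^n .
\]
This function is bounded by one, and its Lipschitz constant is polynomial in $n$ and $d$. Replacing $\psi$ and the cosine by PWA interpolants yields an ordinary ReLU network with two hidden layers, a maximal error of $\varepsilon$, and a size polynomial in $n$, $d$, and $1/\varepsilon$.

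Now let $\Phi\in\Nc(w,1,d)$ be real-valued with $w\le2^n$. After rescaling, Corollary~\ref{cor:chirp} with $q=0$ and $\gamma=40$ gives $|\langle\Phi,f\rangle|\le0.03\,\|\Phi\|$ for large $n$. Hence, $\|\Phi-f\|^2\ge\|f\|^2-0.03^2$. Moreover, $\|f\|^2$ tends to $1/2$, because the mean of $E(80\psi)$ has modulus less than one. For large $n$, the RMSE of $\Phi$ thus exceeds $0.7$, which is almost the RMSE of the zero function. Already for $d=1$, this separates one from two hidden layers under the uniform distribution on the unit cube without any bound on the weights.

\subsection{Learning of the control law}

The control law in Lemma~\ref{lem:OVF} is simple. However, one additional state makes the oscillation visible in an optimal input. We extend \eqref{eq:plant}--\eqref{eq:data} by an unconstrained state $z$ and an input $v\in[-1,1]$ with
\[
z(t+1)=-z(t)+u_0(t)+v(t)/N .
\]
With $\varepsilon:=10^{-6}/N$, we add $\varepsilon v^2/N$ to the stage cost and $\varepsilon z^2$ to the terminal cost. Let $\pi_v(\xb,z)$ denote the optimal $v(0)$.

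\begin{cor}
\label{cor:policy}
Let $n$, $d$, $K$, $b$, and $N$ be as in Theorem~\ref{thm:main}. If a real-valued $\Phi\in\Nc(w,r,d)$ approximates $\pi_v$ on $\Bc\times[-1,1]$ with an RMSE of at most $1/25$, then $w\ge(K/18)^n/(2500\,\Gamma_{r+1})$. For $K=40$, fixed $r$, and large $n$, this implies $w\ge2^n$.
\end{cor}

\begin{proof}
For a sequence $\Ub$ of the original inputs, let $\tau(\Ub):=z-\sum_{t<N}(-1)^tu_0(t)$. The added cost is
\[
\frac\varepsilon N\sum_{t<N}v(t)^2+\varepsilon\Big(\tau(\Ub)-\frac1N\sum_{t<N}(-1)^tv(t)\Big)^2 .
\]
It is minimized by $v(t)=(-1)^t\sat(\tau/2)$, and the minimum is $\varepsilon\tau^2/2$ if $|\tau|\le2$. Let $\Ub^\ast$ be the optimal sequence from Lemma~\ref{lem:OVF}, and let $\zeta:=Y-t^\ast\in(1,2]$ with $t^\ast$ as in its proof. Summing a geometric series gives
\[
\tau(\Ub^\ast)=z+\frac{1-(-1)^{t^\ast}}2+(-1)^{t^\ast}\,\frac\zeta3\,\Big(1-\big(-\tfrac12\big)^{N-t^\ast}\Big).
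\]
We introduce the triangle wave $\Lambda(y):=1-2\operatorname{dist}(y,2\Z)$. Checking both parities of $t^\ast$ and using $N-t^\ast\ge10$ shows that $\tau(\Ub^\ast)$ differs from $z+1/2+\Lambda(Y)/6$ by at most $10^{-3}$. In particular, the minimal added cost at $\Ub^\ast$ is at most $2\varepsilon$.

Since $\Rb=2\Ib$, the original cost of a feasible $\Ub$ exceeds its minimum by at least $2\|\Ub-\Ub^\ast\|_2^2$. The optimizer $\Ub$ of the extended problem therefore satisfies $\|\Ub-\Ub^\ast\|_2^2\le\varepsilon$ and $|\tau(\Ub)-\tau(\Ub^\ast)|\le\sqrt{N\varepsilon}=10^{-3}$. It follows that $|\tau(\Ub)|<2$ and
\begin{equation}
\label{eq:policy}
\Big|\pi_v(\xb,z)-\frac z2-\frac14-\frac{\Lambda(Y(\xb))}{12}\Big|\le10^{-3}.
\end{equation}

Now put $\Psi:=\Phi-z/2-1/4$, so that $\|\Psi-\Lambda(Y)/12\|\le0.041$. As $b$ is even, $Y$ is uniformly distributed modulo $2$. Hence, $\|\Lambda(Y)/12\|=1/(12\sqrt3)<0.049$ and $\langle\Lambda(Y)/12,\cos(\pi Y)\rangle=1/(3\pi^2)>0.0337$. We infer $\|\Psi\|<0.09$ and
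\[
\langle\Psi,\cos(\pi Y)\rangle>0.0337-\frac{0.041}{\sqrt2}>0.0047>\frac{\|\Psi\|}{25}.
\]
For fixed $x_0$ and $z$, we have $\Psi\in\Nc(w,r,d)$, and Corollary~\ref{cor:chirp} applies to $E(Y/2)$ with $\gamma=K/2$. Averaging as in the proof of Theorem~\ref{thm:main} yields $1/50+\sqrt{w\,\Gamma_{r+1}(18/K)^n}>1/25$, which proves the claim.
\end{proof}

According to \eqref{eq:policy}, the affine function $z/2+1/4$ already achieves an RMSE below $0.05$. For $K=40$, reducing the error to $0.04$ with one hidden layer takes exponentially many neurons, although the input is confined to $[-1,1]$.

\section{Conclusions and Outlook}
\label{sec:conclusion}

The efficiency of the tailored ANN from \cite{Teichrib2021} does not extend to high dimensions. For the plant \eqref{eq:plant}--\eqref{eq:data} with $K=40$, every ANN with one hidden layer, polynomial inputs of a prescribed degree, and a fixed number of channels needs exponential width to approximate the OVF or the Q-function on the cube \eqref{eq:box} with an RMSE of $1/100$ (Thm.~\ref{thm:main} and Cor.~\ref{cor:exponential}). Two hidden layers of polynomial width are exact there (Thm.~\ref{thm:two}). The underlying Theorem~\ref{thm:spectral} does not refer to control and applies to other targets as well.

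The bounds are asymptotic worst-case statements, and the constants in \eqref{eq:choice} are large. They do not contradict good results for small systems. The tolerance $1/100$ is an inverse polynomial fraction of the range of the OVF, whereas constant relative accuracy is treated only for the control law. We also do not bound the closed-loop loss of a controller that minimizes an inaccurate Q-function. Three questions appear natural for further research: whether a cube and a horizon independent of $n$ suffice, whether typical plants show the same behavior, and whether a shallow Q-function can induce nearly optimal inputs without approximating $Q_N$.

\begin{thebibliography}{99}
\small

\bibitem{Bemporad2002}
A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica}, 38(1):3--20, 2002.

\bibitem{Karg2020}
B.~Karg and S.~Lucia. Efficient representation and approximation of model predictive control laws via deep learning. \emph{IEEE Transactions on Cybernetics}, 50(9):3866--3878, 2020.

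\bibitem{SchulzeDarup2020}
M.~Schulze Darup. Exact representation of piecewise affine functions via neural networks. In \emph{European Control Conference}, 2020.

\bibitem{Teichrib2021}
D.~Teichrib and M.~Schulze Darup. Tailored neural networks for learning optimal value functions in MPC. In \emph{60th IEEE Conference on Decision and Control}, 2021. arXiv:2112.03975.

\bibitem{Fuchs2013}
A.~Fuchs, D.~Axehill, and M.~Morari. Efficient evaluation of mp-MIQP solutions using lifting. arXiv:1311.4752, 2013.

\bibitem{Teichrib2022}
D.~Teichrib and M.~Schulze Darup. Tailored max-out networks for learning convex PWQ functions. In \emph{European Control Conference}, 2022.

\bibitem{He2022}
K.~He, S.~Shi, T.~van den Boom, and B.~De Schutter. Approximate dynamic programming for constrained linear systems: A piecewise quadratic approximation approach. arXiv:2205.10065, 2022.

\bibitem{Lupu2024}
D.~Lupu and I.~Necoara. Exact representation and efficient approximations of linear model predictive control laws via HardTanh type deep neural networks. arXiv:2401.05076, 2024.

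\bibitem{Li2026}
X.~Li and K.~You. ReLU networks for model predictive control: Network complexity and performance guarantees. arXiv:2601.16764, 2026.

\bibitem{Brunck2026}
F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{Eldan2016}
R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{Conference on Learning Theory}, 2016.

\bibitem{Daniely2017}
A.~Daniely. Depth separation for neural networks. In \emph{Conference on Learning Theory}, 2017.

\bibitem{Safran2019}
I.~Safran, R.~Eldan, and O.~Shamir. Depth separations in neural networks: What is actually being separated? In \emph{Conference on Learning Theory}, 2019. arXiv:1904.06984.

\bibitem{Venturi2022}
L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna. Depth separation beyond radial functions. \emph{Journal of Machine Learning Research}, 23, 2022.

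\bibitem{Safran2026}
I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem{Maiorov1999}
V.~E. Maiorov. On best approximation by ridge functions. \emph{Journal of Approximation Theory}, 99(1):68--94, 1999.

\bibitem{Dong2019}
K.~Dong, Y.~Luo, and T.~Ma. On the expressivity of neural networks for deep reinforcement learning. arXiv:1910.05927, 2019.

\bibitem{Kayal2012}
N.~Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. \emph{Electronic Colloquium on Computational Complexity}, TR12-081, 2012.

\bibitem{Nisan1997}
N.~Nisan and A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Computational Complexity}, 6(3):217--234, 1997.

\bibitem{Gupta2014}
A.~Gupta, P.~Kamath, N.~Kayal, and R.~Saptharishi. Approaching the chasm at depth four. \emph{Journal of the ACM}, 61(6), 2014.

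\bibitem{Kolmogorov1957}
A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Doklady Akademii Nauk SSSR}, 114:953--956, 1957.

\end{thebibliography}

\end{document}
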